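# r-Path Subsets: Clique Lower Bounds, Faster Counting, and Limits on Performability Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An *r-path subset* of an acyclic network is a set of arcs that can be covered by $r$ source-sink paths. Weighted counts of these sets, and of their arc-disjoint analogues, give the reliability of planar PERT networks and of flow networks built to absorb $r$ failures. Ball, Hagstrom and Provan counted two-path subsets in $O(n^4m)$ operations on $n$ nodes and $m$ arcs. We study how small the exponent can be for fixed $r\ge2$.

Counting $2r$-cliques in an $n$-node graph reduces to a constant number of unweighted $r$-path counts on $O(n)$ nodes. Conversely, in a simple acyclic graph the weighted count can be found in $O(n^{2r})$ ring operations, and with fast matrix multiplication within the Nešetřil–Poljak bound for $2r$-cliques. For $r=2$, tabulating the counts for all pairs of end nodes, modulo a prime of $O(\log n)$ bits, has exactly the same exponent as counting the 4-cliques on every edge.

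On source-sink planar graphs, $O(m^r\log m)$ operations suffice for the $r$-path problem. For $r\ge4$, the Strong Exponential Time Hypothesis excludes time $O(m^{r-2-\varepsilon})$ for both that problem and its arc-disjoint version, even on planar $k$-flow graphs.

**Keywords:** paths, enumeration, performability, PERT, flow, clique, lower bound

## 1 Introduction

A network with a small margin of reliability survives only very special sets of failures. When the margin is $r$ components, these sets can often be described by $r$ paths, and the description can be used to compute the reliability exactly. A designer who wants a larger margin then needs to know how the cost of this computation grows with $r$. We address that question for the following problems.

**r-PATH PROBLEM**

**Given:** An acyclic graph $G=(V,E,s,t)$ with $n$ nodes and $m$ arcs, and a weight $w_e$ for each arc.

**To find:** The sum $\|\mathcal C_r(G)\|$ of $w(S)=\prod_{e\in S}w_e$ over all arc sets $S$ contained in a union of $r$ $(s,t)$-paths.

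**r-DISJOINT-PATH PROBLEM**

**Given:** The same data.

**To find:** The corresponding sum $\|\mathcal D_r(G)\|$ when the paths must be arc-disjoint.

Ball, Hagstrom and Provan solved the case $r=1$ in [2]. In [3] they solved the two-path problem in $O(n^4m)$ operations, and the two-disjoint-path problem in $O(n^5)$ operations on source-sink planar $k$-flow graphs. They also asked about fixed $r\ge3$. Dyer and Müller [6] studied the related problems of counting chains and antichains in a partial order, and noted that counting antichains of a given size is #W[1]-complete. None of this work determines the exponent of the running time, which is our concern.

We show that the exponent of the $r$-path problem is tied to that of counting cliques of size $2r$.

1. An $O(n^\gamma)$ algorithm for the unweighted $r$-path problem, with $\gamma\ge2$, gives an $O(n^\gamma)$ algorithm for counting $2r$-cliques (Theorem 3.3).
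2. On simple graphs the weighted problem can be solved in $O(n^{2r})$ ring operations, the cost of exhaustive search for $2r$-cliques. It can also be solved within the bound of Nešetřil and Poljak [10] for those cliques (Theorem 4.6).
3. For $r=2$ there are reductions in both directions. The table built by the algorithm of [3], taken modulo a small prime, has the same exponent as counting the 4-cliques on every edge (Theorem 5.2).
4. On source-sink planar graphs the exponent of the $r$-path problem is at most $r$. Under the Strong Exponential Time Hypothesis (SETH), it is at least $r-2$ for both problems when $r\ge4$ (Proposition 6.1 and Theorem 6.3).

The first three statements use no complexity hypothesis, and we do not claim that the clique algorithms mentioned are optimal.

Several ingredients are borrowed. The clique reduction rests on a coefficient computed by Beniamini and Nisan [4]. The recursion uses Fulkerson's translation of chain covers into matchings [8], and splits at a tight set in the manner of Dulmage and Mendelsohn [5]. The use of matrix products inside a triangular recursion follows Valiant [11]. Signed gadgets, interpolation and modular arithmetic are standard in counting reductions since [12, 13].

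Section 2 gives background. Section 3 proves the clique lower bound, and Section 4 gives the algorithms. Section 5 treats two paths, Section 6 treats planar graphs, and Section 7 lists what remains open.

## 2 Background Material

### 2.1 Graph Preliminaries

Throughout, $r\ge2$ is fixed and constants may depend on it. Nodes are numbered $1,\dots,n$ in topological order. In Sections 3–5, $G$ has no parallel arcs, and $w(u,v)$ is the weight of arc $(u,v)$, or $0$ if there is no such arc.

Write $u\preceq v$ if there is a path, possibly of length zero, from $u$ to $v$. An arc *precedes* another if there is a path from its head to the other's tail. A *chain* is a set of pairwise comparable arcs. An *ideal* is a node set that no arc enters.

A *configuration* is a multiset $X$ of nodes. We write $X(I)$ for the number of its members in $I$, and say that $X$ *avoids* $I$ if $X(I)=0$. The least ideal containing $X$ is ${\downarrow}X$, and $\phi(X)$ is the sum of the members of $X$. The configurations of tails and heads of an arc set $S$ are $\mathrm{tl}(S)$ and $\mathrm{hd}(S)$.

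A triple $(X,S,Y)$ with $|X|=|Y|$ is *feasible* if $S$ is covered by $|X|$ paths whose first nodes form $X$ and whose last nodes form $Y$. Feasibility implies that either $\phi(X)<\phi(Y)$, or $X=Y$ and $S=\emptyset$. Put
$$F(X,Y)=\sum_{S:\ (X,S,Y)\text{ feasible}}w(S).$$
Then $\|\mathcal C_r(G)\|=F(X,Y)$, where $X$ is $r$ copies of $s$ and $Y$ is $r$ copies of $t$.

### 2.2 Relationship to the Threshold Problems

An acyclic graph is *source-sink planar* if $s$ and $t$ are its only source and sink and it has a plane embedding with both on the outer face. It is a *$k$-flow graph* if it is a union of $k$ arc-disjoint $(s,t)$-paths.

Let $G$ have both properties, with $k>r$. Let its arcs operate independently with probabilities $p_e$, and put $w_e=(1-p_e)/p_e$. We use two facts from [2], summarized in [3, Section 2].

- **Threshold flow.** With unit capacities, the operating arcs carry a flow of $k-r$ with probability $\|\mathcal D_r(G)\|\prod_e p_e$.
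- **Threshold scheduling.** In the $(s,t)$-dual of $G$, let a task take time 1 if it operates and 2 otherwise. The project finishes by time $k+r$ with probability $\|\mathcal C_r(G)\|\prod_e p_e$.

### 2.3 Measuring Cost

Weights lie in a commutative ring. Our upper bounds count ring operations and operations on words of $O(\log n)$ bits. They are therefore ordinary time bounds for computation modulo a prime of that length. We let $\omega\in(2,3]$ be any constant such that $N\times N$ matrices over the ring can be multiplied in $O(N^\omega)$ operations.

## 3 A Lower Bound for the r-Path Problem

If $r$ paths must cover $r$ arcs in each of two consecutive layers, they induce a perfect matching between the layers. Each matching uses only $r$ connections, but the existence of one depends on all $r^2$ of them. We isolate that dependence by inclusion-exclusion.

Regard $A\subseteq[r]^2$ as a bipartite graph. Let $g(A)$ be the number of edge sets contained in some perfect matching of $A$.

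**Lemma 3.1** *The sum $\sum_{B\subseteq[r]^2}(-1)^{|B|}g(A\cap B)$ is $-1$ if $A=[r]^2$, and $0$ otherwise.*

**Proof:** If $A$ omits a pair, toggling that pair in $B$ cancels all terms.

Suppose $A=[r]^2$. Write $g(B)$ as the sum, over matchings $N$, of the indicator that $N$ lies in a perfect matching of $B$. If $(i,j)\in N$ and $j'\ne j$, this indicator does not depend on whether $(i,j')\in B$, so its terms cancel.

Only $N=\emptyset$ remains, and its indicator says that $B$ has a perfect matching. By [4, Theorem 1], the product of all $r^2$ variables has coefficient $(-1)^{(r-1)^2}$ in the multilinear polynomial of this indicator. Our sum is $(-1)^{r^2}$ times that coefficient, and so equals $-1$. ∎

Let $H$ be a simple undirected graph on $n$ nodes. For each layer $\ell\in[4]$, each $i\in[r]$ and each $u\in V(H)$, create a *main arc* $e(\ell,i,u)$ with its own two ends. The main arcs with given $(\ell,i)$ form a *group*. Join $s$ to every tail in layer 1, and join every head in layer 4 to $t$.

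For $\ell\in[3]$, call $(u,v)$ *compatible for* $(\ell,i,j)$ under the following rule:

- if $\ell\in\{1,3\}$ and $i=j$, we require $u=v$;
- in all other cases, we require $uv\in E(H)$.

Given $B=(B_1,B_2,B_3)$ with each $B_\ell\subseteq[r]^2$, add an arc from the head of $e(\ell,i,u)$ to the tail of $e(\ell+1,j,v)$ whenever $(i,j)\in B_\ell$ and $(u,v)$ is compatible for $(\ell,i,j)$. Call the result $G_B$. For a set $\Theta$ of groups, obtain $G_{B,\Theta}$ by contracting the main arcs in those groups. Give every arc weight 1.

**Proposition 3.2** *If $H$ has $\kappa$ cliques of size $2r$, then*
$$\sum_{B,\Theta}(-1)^{|B_1|+|B_2|+|B_3|+|\Theta|}\,\|\mathcal C_r(G_{B,\Theta})\|=-4^r(2r)!\,\kappa .$$

**Proof:** A main arc is the only arc leaving its tail and the only arc entering its head. Contracting it therefore gives a bijection on $(s,t)$-paths. Hence $\|\mathcal C_r(G_{B,\Theta})\|$ counts the $r$-path subsets of $G_B$ that miss the groups in $\Theta$. The signed sum over $\Theta$ counts those that meet every group.

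Every path has one main arc in each layer. A set $S$ meeting every group thus has exactly one arc $e(\ell,i,u_{\ell i})$ in each group, and in each layer the $r$ covering paths use these $r$ arcs. Let $A_\ell(u)$ be the set of $(i,j)$ for which $(u_{\ell i},u_{\ell+1,j})$ is compatible for $(\ell,i,j)$.

A system of covering paths amounts to a perfect matching in each $A_\ell(u)\cap B_\ell$. The remaining arcs of $S$ consist of part of one such matching for each $\ell$, together with any subset of the $2r$ arcs used at $s$ and $t$. The signed sum over $\Theta$ is therefore
$$4^r\sum_u\prod_{\ell=1}^3 g\bigl(A_\ell(u)\cap B_\ell\bigr).$$

By Lemma 3.1, the signed sum over $B$ is $-4^r$ times the number of $u$ for which all three graphs $A_\ell(u)$ are complete. Completeness says that $u_{1i}=u_{2i}$ and $u_{3i}=u_{4i}$ for all $i$, and that the $2r$ nodes $u_{2i},u_{3i}$ are pairwise adjacent. There are $(2r)!\,\kappa$ such choices. ∎

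The identity involves a constant number of graphs. Each has at most $8rn+2$ nodes and can be built in $O(n^2)$ time. This proves the following.

**Theorem 3.3** *Fix $r\ge2$ and $\gamma\ge2$. Suppose that $r$-path subsets can be counted in $O(n^\gamma)$ time in simple acyclic graphs whose paths have at most nine arcs. Then $2r$-cliques can be counted in $O(n^\gamma)$ time.*

The counts in this reduction have $O(\log n)$ bits, so the difficulty does not come from large numbers.

## 4 Algorithms for the r-Path Problem

### 4.1 Recursion

For a triple $(X,S,Y)$ with $|X|=|Y|$, define the *slack* of a node set $I$ by
$$\sigma(I)=X(I)+\mathrm{hd}(S)(I)-Y(I)-\mathrm{tl}(S)(I).$$

**Lemma 4.1** *The triple is feasible if and only if $\sigma(I)\ge0$ for every ideal $I$.*

**Proof:** Given covering paths, exactly $X(I)-Y(I)$ of them leave $I$, each once. They must cover the $\mathrm{tl}(S)(I)-\mathrm{hd}(S)(I)$ arcs of $S$ that leave $I$. Hence $\sigma(I)\ge0$.

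Conversely, apply the inequality to ${\downarrow}B$ for each submultiset $B$ of $Y+\mathrm{tl}(S)$. Hall's theorem gives a bijection from $X+\mathrm{hd}(S)$ to $Y+\mathrm{tl}(S)$ that sends each node to one it can reach. Join matched nodes by paths. Since $G$ is acyclic, these paths and the arcs of $S$ concatenate into $|X|$ paths from $X$ to $Y$. ∎

In a feasible triple, call an ideal *tight* if its slack is zero. The ideal $V$ is tight, and $\sigma(I\cap J)+\sigma(I\cup J)=\sigma(I)+\sigma(J)$. Thus each $a\in X$ lies in a least tight ideal $I_a$.

Call the triple *$a$-prime* if it is feasible and $I_a$ contains all of $Y$. Let $M_a(X,Y)$ be the total weight of the sets $S$ for which $(X,S,Y)$ is $a$-prime.

For $|P|=|Q|$, define $T(P,Q)$ as follows. If $Q$ avoids ${\downarrow}P$, it is the total weight of the arc sets $C$ with $\mathrm{tl}(C)=P$ and $\mathrm{hd}(C)=Q$. Otherwise it is zero. Put
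$$\Gamma(X_2,Z;Y_1,X')=T(P,Q)$$
if $Z=Y_1+P$ and $X'=X_2+Q$ with $|P|=|Q|$, and $X'$ avoids ${\downarrow}Z$. In all other cases put $\Gamma=0$. Finally, for $a\in X$ and $|X|=|Y_1|+|Y_2|$, set
$$W(a,X;Y_1,Y_2)=\sum_{X_2\subseteq X-a}\ \sum_{Z,X'}M_a(X-X_2,Z)\,\Gamma(X_2,Z;Y_1,X')\,F(X',Y_2).$$

**Lemma 4.2** *$W(a,X;Y_1,Y_2)$ is the total weight of the sets $S$ such that $(X,S,Y_1+Y_2)$ is feasible, $Y_1$ lies in $I_a$, and $Y_2$ avoids $I_a$.*

**Proof:** Given such a set, let $I=I_a$. Split $X$ into $X_1$ inside $I$ and $X_2$ outside. Split $S$ into the arcs $S_1$ inside $I$, the arcs $C$ leaving $I$, and the arcs $S_2$ outside. Put $Z=Y_1+\mathrm{tl}(C)$ and $X'=X_2+\mathrm{hd}(C)$. Then $X'$ avoids ${\downarrow}Z$. Tightness gives $|X_1|=|Z|$ and $|X'|=|Y_2|$.

Let $\sigma_1$ and $\sigma_2$ be the slacks of $(X_1,S_1,Z)$ and $(X',S_2,Y_2)$. For every ideal $J$,
$$\sigma_1(J)=\sigma(J\cap I),\qquad \sigma_2(J)=\sigma(J\setminus I)=\sigma(J\cup I).$$
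Both triples are therefore feasible. If $a\in J$ and $\sigma_1(J)=0$, then $J\supseteq I$ by the minimality of $I$. So the first triple is $a$-prime.

Conversely, take $S_1,C,S_2$ from a term of $W$, and let $I={\downarrow}Z$. The first triple lies entirely in $I$. The second lies entirely outside $I$, because its nodes are reachable from $X'$. Hence $S_1,C,S_2$ are disjoint, and they are recovered by splitting their union $S$ at $I$.

The slack of $(X,S,Y_1+Y_2)$ is $\sigma_1+\sigma_2$, which is nonnegative on ideals and zero on $I$. A tight ideal containing $a$ has $\sigma_1=0$, so it contains $Z$ and hence $I$. Thus $I=I_a$, and the two constructions are inverse. ∎

Let $b_a(Y)$ be the lowest-numbered member of $Y$ reachable from $a$. If there is none, then $M_a(X,Y)=0$.

**Proposition 4.3** *For $a\in X$,*
$$F(X,Y)=\sum_{Y_1+Y_2=Y}W(a,X;Y_1,Y_2). \tag{1}$$
*If $b=b_a(Y)$ exists, then*
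$$M_a(X,Y)=F(X-a,Y-b)-\sum_{\substack{Y_1+Y_2=Y\\ b\in Y_1,\ Y_2\ne\emptyset}}W(a,X;Y_1,Y_2). \tag{2}$$

**Proof:** Equation 1 follows from Lemma 4.2.

Since $a\preceq b$, deleting $a$ and $b$ lowers the slack by one on ideals that contain $a$ but not $b$, and leaves it unchanged on other ideals. So $(X-a,S,Y-b)$ is feasible exactly when $(X,S,Y)$ is feasible and $b\in I_a$. By Lemma 4.2, $F(X-a,Y-b)$ is the sum of the terms of Equation 1 with $b\in Y_1$. The term with $Y_2=\emptyset$ is $M_a(X,Y)$. ∎

### 4.2 Implementing the Recursion

Filling in whole tables from these equations would be too slow, so we encode the equations in an auxiliary graph.

A *scheme of order $j$* is an acyclic digraph of *gates* and weighted *links*. Each gate has a *level* in $[0,jn]$, and levels never decrease along links. Each configuration $X$ of size $j$ has a designated *entry* and *exit* at level $\phi(X)$. The scheme *computes* the matrix whose $(X,Y)$ element is the sum, over walks from entry $X$ to exit $Y$, of the product of the link weights. A copy *shifted by $h$* has all its levels raised by $h$.

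Fix an integer $d$ with $0\le d\le 2r/3$. The *standard matrices* of order $i\le d$ are indexed by $i$-tuples $x,y$ of nodes. They are $F(x,y)$, $T(x,y)$, $M_{x_1}(x,y)$ (for $i\ge1$), and
$$A_i(x,y)=[\,y\text{ avoids }{\downarrow}x\,]\prod_{k\le i}w(x_k,y_k).$$

A *box* for a standard matrix has an input gate and an output gate at level $\phi(x)$ for each tuple $x$, and a link for each nonzero matrix element. The *size* of a scheme is the number of its gates plus the number of its links outside boxes. Put
$$\psi(j)=\max(j,\,2j-d),\qquad \chi(j)=\max(j,\,2j-d-1).$$

**Proposition 4.4** *For $j\le r$ there are schemes $\mathsf F_j$ and $\mathsf T_j$ of size $O(n^{\psi(j)})$ computing $F$ and $T$. For $1\le j\le r$ and each node $a$, there is a scheme $\mathsf M_{j,a}$ of size $O(n^{\chi(j)})$ computing $M_a$ on entries that contain $a$. For $j\ge1$, every entry-to-exit walk of $\mathsf T_j$ raises the level.*

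**Proof:** For $j\le d$ use a single box, choosing one tuple for each configuration. In the entries of $\mathsf M_{j,a}$, list $a$ first. Now let $j>d$ and use induction. Links have weight 1 unless stated otherwise.

*The scheme $\mathsf T_j$.* A set of $j$ arcs has a unique listing $(p_1,q_1),\dots,(p_j,q_j)$ in which the $p_k$ are nondecreasing and $q_k<q_{k+1}$ whenever $p_k=p_{k+1}$.

For each $\tau\subseteq[j-1]$ and each sequence of arcs $(p_k,q_k)_{k>d}$, take a box for $A_d$ shifted by $\sum_{k>d}p_k$. Write $P=\{p_1,\dots,p_j\}$ and $Q=\{q_1,\dots,q_j\}$, and add the following links.

- Link entry $P$ to box input $(p_1,\dots,p_d)$, with weight $\prod_{k>d}w(p_k,q_k)$. Do this when $p_1\le\dots\le p_j$, with $p_k=p_{k+1}$ exactly for $k\in\tau$, and $(q_k)_{k>d}$ avoids ${\downarrow}P$.
- Link box output $(q_1,\dots,q_d)$ to exit $Q$. Do this when $q_k<q_{k+1}$ for all $k\in\tau$, and $(q_k)_{k\le d}$ avoids ${\downarrow}(p_k)_{k>d}$.

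This scheme computes $T$. Its size is $O(n^{2(j-d)}n^d)$, and its last links raise the level.

*The core.* The other two schemes are built around the following graph, in which always $|X_2|<j$. It contains:

- a gate $v(X_2,Z)$ at level $\phi(X_2+Z)$ whenever $|X_2|+|Z|=j$;
- for each $X_2$ and each $Y_1\ne\emptyset$ with $|X_2|+|Y_1|\le j$, a copy $\mathsf T[X_2,Y_1]$ of $\mathsf T_{j-|X_2|-|Y_1|}$, shifted by $\phi(X_2+Y_1)$;
- for each $Y_1$ with $1\le|Y_1|\le j$, a copy $\mathsf F[Y_1]$ of $\mathsf F_{j-|Y_1|}$, shifted by $\phi(Y_1)$.

Link $v(X_2,Y_1+P)$ to entry $P$ of $\mathsf T[X_2,Y_1]$ if $X_2$ avoids ${\downarrow}(Y_1+P)$. Link exit $Q$ of that copy to entry $X_2+Q$ of $\mathsf F[Y_1]$ if $Q$ avoids ${\downarrow}Y_1$. The walks from $v(X_2,Z)$ to exit $Y_2$ of $\mathsf F[Y_1]$ then have total weight
$$\sum_{X'}\Gamma(X_2,Z;Y_1,X')F(X',Y_2). \tag{3}$$

For each $c<j$ the core has $O(n^{j-c})$ copies of order $c$. Since $j-c+\psi(c)\le\chi(j)$, its size is $O(n^{\chi(j)})$.

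*The scheme $\mathsf M_{j,a}$.* Take a core and new entries, and use $v(\emptyset,Y)$ as exit $Y$. Make three additions.

1. For each $X_2\ne\emptyset$, add a copy of $\mathsf M_{j-|X_2|,a}$ shifted by $\phi(X_2)$. For $X_1\ni a$, link entry $X_1+X_2$ to entry $X_1$ of the copy. Link exit $Z$ of the copy to $v(X_2,Z)$.
2. Add a copy of $\mathsf F_{j-1}$ shifted by $a$. Link entry $X$ to its entry $X-a$. Link its exit $Y-b_a(Y)$ to $v(\emptyset,Y)$ whenever $b_a(Y)$ exists. This respects levels because $a\le b_a(Y)$.
3. Link exit $Y_2$ of $\mathsf F[Y_1]$ to $v(\emptyset,Y_1+Y_2)$ with weight $-1$, whenever $Y_2\ne\emptyset$ and $b_a(Y_1+Y_2)$ exists and belongs to $Y_1$.

A cycle would have to cross some $\mathsf T[\emptyset,Y_1]$ of order $|Y_2|\ge1$, which raises the level. So there are no cycles. Splitting each walk at its last earlier visit to a gate $v(\cdot,\cdot)$ shows that the walk sums satisfy Equation 2. By induction on $\phi(Y)$, they equal $M_a(X,Y)$. The size is $O(n^{\chi(j)})$, since $j-c+\chi(c)\le\chi(j)$ for $c\le j$.

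*The scheme $\mathsf F_j$.* Take a core, new entries and new exits. Again make three additions.

1. For each $a$ and each $X_2$, add a copy of $\mathsf M_{j-|X_2|,a}$ shifted by $\phi(X_2)$. Link entry $X_1+X_2$ to its entry $X_1$ if $a\in X_1$ and $a=\min(X_1+X_2)$. Link its exit $Z$ to $v(X_2,Z)$.
2. Add the copies $\mathsf T[X_2,\emptyset]$, linked by the rules of the core. The entries of $\mathsf F_j$ itself serve as the entries of $\mathsf F[\emptyset]$.
3. For $Y_1\ne\emptyset$, link exit $Y_2$ of $\mathsf F[Y_1]$ to exit $Y_1+Y_2$.

A cycle would have to cross some $\mathsf T[X_2,\emptyset]$, which has positive order, so again there are none. Splitting each walk at its first return to an entry shows that the walk sums satisfy Equation 1 with $a=\min X$. By downward induction on $\phi(X)$, they equal $F(X,Y)$. The size is $O(n^{\chi(j)+1})=O(n^{\psi(j)})$. ∎

Once reachability and the standard matrices are known, each scheme can be written down in time proportional to its size, with boxes stored by name.

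### 4.3 Using Matrix Multiplication

**Lemma 4.5** *The standard matrices can be computed in $O(n^3+n^{\omega d})$ operations.*

**Proof:** Reachability takes $O(n^3)$ operations, after which each element of $T$ or $A_i$ takes constant time. Suppose $F$ and $M$ are known for sizes below $i$. All matrices below have $O(N)$ rows and columns, where $N=n^i$.

One product gives the values (3) for all $Y_1\ne\emptyset$. A second gives the contribution to these columns of $W$ from the terms with $X_2\ne\emptyset$.

Regard the unknown values $M_a(X,Y)$ as a matrix with rows $(a,X)$ and columns $Y$, the columns ordered by $\phi$. Equation 2 obtains column $Y$ in $O(N)$ operations from $O(1)$ columns of $W$. Those columns depend only on earlier columns of $M$.

To process $c$ consecutive columns, process the first half, add its contribution to the columns of $W$ needed by the second half, and then process the second half. The cost satisfies $f(c)=2f(c/2)+O(Nc^{\omega-1})$, giving $O(N^\omega)$ in all.

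Equation 1, with $a=\min X$, now reads $F=B+B'F$. Here $B$ collects the terms with $Y_1\ne\emptyset$, and $B'$ is strictly triangular in the order given by $\phi$. Both are found by a constant number of products, and the same halving method solves the system. ∎

**Theorem 4.6** *For fixed $r\ge2$, the $r$-path problem on simple acyclic graphs can be solved in $O(n^{2r})$ ring operations without fast matrix multiplication. With it, the number of operations is*
$$O\bigl(n^{\,\omega\lfloor 2r/3\rfloor+(2r\bmod3)}\bigr).$$

**Proof:** In $\mathsf F_r$, compute for every gate the total weight of walks from entry $\{s,\dots,s\}$, and read the answer at exit $\{t,\dots,t\}$. If $d=0$, every box is a single link, and a pass in topological order takes $O(n^{2r})$ operations.

Now take $d=\lfloor2r/3\rfloor$. Gates are completed by level, and in topological order within a level. Links outside boxes are handled individually. So are box links that preserve the level, since they join a tuple only to its permutations. This costs $O(n^{2r-d})$.

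The remaining links are handled by halving the range of levels. To process an interval of $2L$ levels, process its lower half, send values along all box links from the lower half to the upper half, and then process the upper half. Each link is used once, after its tail is complete and before its head is needed.

Fix a standard matrix of order $i\ge1$. It has $\beta=O(n^{2r-d-i})$ boxes, because each box contains at least $n^i$ gates. Divide them into $O(n/L)$ classes according to the integer part of shift$/L$.

For one interval and one class, the relevant tuples have $\phi$ in a range of length $O(L)$. There are at most $N=\Theta(Ln^{i-1})$ of them. If the class has $\beta'$ boxes, the transfer is a product of a $\beta'\times N$ matrix of gate values with an $N\times N$ submatrix of the standard matrix. Inputs outside the lower half are set to zero, and outputs outside the upper half are discarded. This costs $O(\beta'N^{\omega-1}+N^\omega)$.

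Summing over classes and over the $O(n/L)$ intervals gives
$$O\Bigl((L/n)^{\omega-2}\bigl(\beta n^{i(\omega-1)}+n^{i\omega}\bigr)\Bigr).$$
The sum over $L=1,2,4,\dots$ is geometric. Since $i\le d$ and $3d\le2r$, the total is $O(n^{2r-3d+\omega d})$. This bound also covers the cost in Lemma 4.5. ∎

## 5 The Two-Path Problem

Stated on nodes, the algorithm of [3] builds a table of the values
$$\Phi(Y)=F(\{s,s\},Y),\qquad |Y|=2.$$
We call the collection of all these values the *two-path table*, and identify its exponent with that of a clique problem.

### 5.1 Recursion

For $|Q|=|Y|=2$, let $K(Q,Y)$ be the total weight of the chains $S$ such that $(Q,S,Y)$ is feasible and every tail of $S$ is reachable from both members of $Q$. The next statement is the recursion of [3, Proposition 3.3] in our notation. We include a proof for completeness.

**Proposition 5.1** *We have $\Phi(Y)=\sum_Q\Psi(Q)K(Q,Y)$, where*
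$$\Psi(Q)=[\,Q=\{s,s\}\,]+\sum_P\Phi(P)T(P,Q).$$

**Proof:** The first term of $\Psi$ accounts for chains. Let $S$ be feasible and not a chain, with covering paths $\pi_1,\pi_2$. Call an arc of $S$ *exposed* if it is incomparable with another arc of $S$, and let $f_i$ be the last exposed arc on $\pi_i$.

The arc $f_2$ is incomparable with an exposed arc of $\pi_1$, so $f_1$ neither equals nor precedes $f_2$. By symmetry, $f_1$ and $f_2$ are incomparable. The later arcs of $S$ on either path are not exposed, so they form a chain following both $f_1$ and $f_2$. The earlier arcs are covered by paths from $s$ to the tails of $f_1$ and $f_2$.

Conversely, three such pieces concatenate into a feasible set. The pair $\{f_1,f_2\}$ is recovered as its set of maximal exposed arcs, so the decomposition is unique. ∎

We now factor $K$. Let $R(u,v)=[u\preceq v]$. Let $\Lambda(u,v)$ be the total weight of nonempty chains with first tail $u$ and last head $v$. As matrices, $\Lambda=w\sum_{k<n}(Rw)^k$. For $Q=\{q_1,q_2\}$, put
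$$\rho_Q(y)=R(q_1,y)+R(q_2,y)-R(q_1,y)R(q_2,y).$$

Write $Y=\{y_1,y_2\}$ and $R_{ij}=R(q_i,y_j)$. The empty chain contributes
$$\mu(Q,Y)=R_{11}R_{22}+R_{12}R_{21}-R_{11}R_{12}R_{21}R_{22}.$$

A nonempty chain above both members of $Q$, with last head $v$, is feasible exactly when $v$ reaches one member of $Y$ and $Q$ reaches the other. The indicator of this event is
$$R(v,y_1)\rho_Q(y_2)+R(v,y_2)\rho_Q(y_1)-R(v,y_1)R(v,y_2).$$
Proposition 5.1 therefore becomes
$$\begin{aligned}
\Psi_1(u,y)&=\sum_Q\Psi(Q)R(q_1,u)R(q_2,u)\rho_Q(y),\\
\Psi_2(v,y)&=\sum_u\Psi_1(u,y)\Lambda(u,v),\\
\Psi_3(v,v)&=\sum_u\Psi_1(u,u)\Lambda(u,v),\\
\Phi(Y)&=\sum_Q\Psi(Q)\mu(Q,Y)+\sum_v\bigl(\Psi_2(v,y_2)R(v,y_1)+\Psi_2(v,y_1)R(v,y_2)\bigr)\\
&\qquad-\sum_v\Psi_3(v,v)R(v,y_1)R(v,y_2).
\end{aligned}\tag{4}$$

### 5.2 Equivalence with 4-Cliques

**Theorem 5.2** *For every $\gamma\ge2$, the following are equivalent.*

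*(a) The number of 4-cliques on every edge of an $n$-node graph can be computed in $n^{\gamma+o(1)}$ time.*

*(b) The two-path table of a weighted simple acyclic graph on $n$ nodes can be computed, modulo a given prime of $O(\log n)$ bits, in $n^{\gamma+o(1)}$ time.*

**Proof:** Assume (b), and use the graphs of Section 3 with $r=2$. For an edge $v_1v_2$ of $H$, let $Y$ consist of the tails of $e(3,1,v_1)$ and $e(3,2,v_2)$. Take the signed sum of $\Phi(Y)$ over $B_1$, $B_2$, and the sets $\Theta$ of groups in layers 1 and 2.

The calculation of Proposition 3.2 applies, now with two matching stages and two optional arcs at $s$. The result is $4$ times the number of ordered adjacent pairs of common neighbours of $v_1$ and $v_2$. This is $8$ times the number of 4-cliques on $v_1v_2$. A constant number of tables, modulo a prime between $8n^2$ and $16n^2$, thus gives (a).

Assume (a). A *pair transform* takes an array $f$ to the array
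$$f'(y_1,y_2)=\sum_{x_1,x_2}f(x_1,x_2)\prod_{i,j\in[2]}a_{ij}(x_i,y_j),$$
where the $a_{ij}$ are given matrices. Suppose each variable ranges over $O(L)$ values, and expand $f$ and the four matrices in binary. For each choice of five bit positions, the sum counts the 4-cliques on edge $y_1y_2$ of a four-partite graph whose last two classes are completely joined. A pair transform therefore takes $L^{\gamma+o(1)}\log^{O(1)}n$ time. Matrix multiplication is a special case, so repeated squaring gives $R$ and $\Lambda$ within the required time.

Each map in (4) is a sum of a constant number of pair transforms, preceded and followed by entrywise multiplications. The same is true of $T$. Indeed, for sorted pairs $P$ and $Q$, the value $T(P,Q)$ is $\prod_{i,j}(1-R(q_j,p_i))$ times
$$[\,p_1<p_2\text{ or }q_1<q_2\,]\,w(p_1,q_1)w(p_2,q_2)+[\,p_1<p_2\text{ and }q_1<q_2\,]\,w(p_1,q_2)w(p_2,q_1).$$

Place each array element with indices $x,y$ in the cell $(\min(x,y),\max(x,y))$ of an $n\times n$ square. Every nonzero contribution goes to a cell that is at least as large in both coordinates. Within one cell, the arrays can be completed in the order $\Psi,\Psi_1,\Psi_2,\Psi_3,\Phi$, since $T$ always changes the cell.

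Process the square recursively, taking its four quadrants in lexicographic order. After finishing a quadrant of side $L$, send its contributions to the later quadrants. This takes a constant number of pair transforms on ranges of size $O(L)$. The total time is
$$\sum_{L=1,2,4,\dots}(n/L)^2L^{\gamma+o(1)}\log^{O(1)}n=n^{\gamma+o(1)}.\qquad∎$$

A pair transform can also be done directly, by one product of an $n^2\times n$ matrix with an $n\times n$ matrix and $O(n^3)$ further operations. The two-path problem therefore shares the rectangular matrix multiplication bound of Eisenbrand and Grandoni [7] for 4-cliques.

## 6 The Planar Problems

In this section parallel arcs are allowed, and size is measured by $m$.

### 6.1 An Upper Bound

**Proposition 6.1** *On source-sink planar graphs, the $r$-path problem can be solved in $O(m^r\log m)$ ring operations.*

**Proof:** Reachability in such a graph is the intersection of two linear orders, which can be found in linear time [9]. Apply this after subdividing each arc. List the arcs in the first order, and label each with its position in the second. A set is an $r$-path subset exactly when its labels split into $r$ increasing subsequences.

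The greedy rule of patience sorting [1] decides this. Keep a multiset of $r$ labels, initially all zero. A new label $y$ replaces the largest stored label below $y$, and the set is rejected if there is none.

Maintain the total weight of each state. When arc $e$ with label $y$ is read, the old states keep their weights. Each new state $B+y$ receives $w_e$ times the total weight of the old states $B+x$ with
$$\max\bigl(\{0\}\cup\{b\in B:b<y\}\bigr)\le x<y.$$

Keep a binary tree of partial sums over $x$ for each multiset $B$ of size $r-1$. Each state belongs to at most $r$ trees. An arc then requires $O(m^{r-1})$ queries and updates, each costing $O(\log m)$. ∎

### 6.2 A Lower Bound

In the *$\nu$-orthogonal vectors problem* we are given sets $U_1,\dots,U_\nu$, each containing $N$ vectors from $\{0,1\}^\Delta$. We ask whether there are $a_i\in U_i$ such that, in every coordinate, some $a_i$ is zero. By the standard $\nu$-set form of Williams's reduction [14], SETH excludes time $N^{\nu-\varepsilon}\Delta^{O(1)}$ for every $\nu\ge2$ and $\varepsilon>0$.

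Put $\nu=r-1$, and make $\Delta$ even by adding a zero coordinate if necessary. A solution exists exactly when the integer
$$\zeta=\sum_{a_1,\dots,a_\nu}\ \prod_{c=1}^\Delta\bigl|\{i:a_i[c]=0\}\bigr|$$
is nonzero. Note that $0\le\zeta\le N^\nu\nu^\Delta$. Call an arc set an *$r$-flow* if it is a union of $r$ arc-disjoint $(s,t)$-paths.

**Proposition 6.2** *One can construct in $O(N\Delta)$ time a source-sink planar $k$-flow graph, with $k>r$ and arc signs in $\{-1,0,1\}$, in which the products of the signs over all $r$-flows sum to $\zeta$.*

**Proof:** We first draw a graph $G_0$ with all arcs pointing upward and with crossings allowed.

For $i\in[\nu]$, take arcs $(s,u_i)$ and $(v_i,t)$, and one *data arc* from $u_i$ to $v_i$ for each $a\in U_i$. Draw all the data arcs side by side without crossings.

Place nodes $z_0,\dots,z_\Delta$ at increasing heights between the $u_i$ and the $v_i$. Even-numbered ones lie to the left of all data arcs, and odd-numbered ones to the right. Add $(s,z_0)$ and $(z_\Delta,t)$ along the left side. From $z_{c-1}$ to $z_c$, draw mutually noncrossing *control arcs* $(c,1),\dots,(c,\nu)$, each crossing every data arc once.

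The crossing of control arc $(c,i)$ with the data arc of $a\in U_i$ is *blocking* if $a[c]=1$. All other crossings are *free*.

An $r$-flow of $G_0$ uses all $r$ arcs leaving $s$. It selects one data arc for each $i$ and one control arc for each $c$. At each crossing of two selected arcs, give it a factor $0$ if the crossing is blocking and $-1$ if it is free. There are $\nu\Delta$ such crossings, an even number, so the resulting weights sum to $\zeta$.

We realize these factors in the plane. At a crossing of arcs $\alpha$ and $\beta$, insert nodes $\alpha^-,\beta^-$ just below it and $\alpha^+,\beta^+$ just above it, and delete the two crossing segments. Then add:

- *side arcs* $(\alpha^-,\beta^+)$ and $(\beta^-,\alpha^+)$, of sign $-1$;
- a *centre*, which is a single node for a blocking crossing and a single upward arc for a free one;
- four *spokes*, from $\alpha^-,\beta^-$ into the centre and from the centre to $\alpha^+,\beta^+$.

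All arcs other than side arcs have sign 1. The resulting graph is acyclic and source-sink planar.

Consider the signed sum over routings inside one gadget. A lone unit entering at $\alpha^-$ leaves at $\alpha^+$ with total weight $1$, and at $\beta^+$ with total weight $1-1=0$. The same holds with $\alpha$ and $\beta$ interchanged.

If two units enter, they may both use side arcs, with weight $1$. Exactly one may use the centre, in two ways, each of weight $-1$. At a blocking crossing both may use the centre, with weight $1$. The total is $-1$ at a free crossing and $0$ at a blocking one. The signed sum over $r$-flows is therefore $\zeta$.

It remains to obtain a $k$-flow graph. Assign a flow of:

- 1 to each side arc and spoke;
- 2 to each centre arc and each remaining segment of a data or control arc;
- $2N$ to each of $(s,u_i)$ and $(v_i,t)$;
- $2\nu$ to each of $(s,z_0)$ and $(z_\Delta,t)$.

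Flow is conserved at every internal node. Beside each arc with flow $f$, add $f-1$ parallel arcs of sign 0. This gives a $k$-flow graph with $k=2\nu(N+1)$ and $O(N\Delta)$ arcs, and leaves the signed sum unchanged. ∎

**Theorem 6.3** *Assume SETH, and fix $r\ge4$ and $\varepsilon>0$. Neither $\|\mathcal C_r(G)\|$ nor $\|\mathcal D_r(G)\|$ can be computed in $O(m^{r-2-\varepsilon})$ time on source-sink planar $k$-flow graphs, where $k$ is part of the input. This holds even if the answer is required only modulo a given prime $q\le m^2$ and the weights lie in $\{0,\dots,q-1\}$.*

**Proof:** We may assume $\varepsilon<1$. Number the nodes of the graph of Proposition 6.2 topologically, so that $s=1$ and $t=n$. Give each arc $(u,v)$ a weight equal to its sign times $\xi^{v-u}$, where $\xi$ is an indeterminate.

The exponents along an $(s,t)$-path sum to $n-1$. The exponents in an $r$-path subset therefore sum to at most $r(n-1)$, with equality exactly when the set is an $r$-flow. Hence both $\|\mathcal C_r(G)\|$ and $\|\mathcal D_r(G)\|$ are polynomials in $\xi$ of degree at most $r(n-1)$. In both, the coefficient of $\xi^{r(n-1)}$ is $\zeta$.

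Take consecutive primes above $rn$ until their product exceeds $N^\nu\nu^\Delta$. This needs $O(\Delta+\log N)$ primes, each of size $O(m\log m)$. For each prime $q$, evaluation at $r(n-1)+1$ points gives $\zeta\bmod q$ by interpolation. These residues decide whether $\zeta=0$.

Since $r-2-\varepsilon>1$, the cost of preparing each instance is within the assumed cost of solving it. The total time is $N^{r-1-\varepsilon}(\Delta\log N)^{O(1)}$. As $\nu=r-1$, this contradicts SETH. ∎

A nonnegative integer weight $w_e$ corresponds to the operating probability $1/(1+w_e)$. Converting an exact reliability into the corresponding weighted count takes nearly linear time. Section 2.2 thus gives the following.

**Corollary 6.4** *Assume SETH, and fix $r\ge4$ and $\varepsilon>0$. Neither the threshold flow reliability nor the threshold scheduling reliability of Section 2.2 can be computed exactly in $O(m^{r-2-\varepsilon})$ time, even when the probabilities are rationals of $O(\log m)$ bits.*

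## 7 Summary and Further Challenges

### 7.1 Computational Complexity

For fixed $r\ge2$, the bounds proved here are as follows.

| Problem | Lower bound on the exponent | Upper bound on the exponent |
|---|---|---|
| $r$-path, simple acyclic (in $n$) | that of counting $2r$-cliques | $\omega\lfloor2r/3\rfloor+(2r\bmod3)$ |
| Two-path table, modulo a small prime (in $n$) | that of counting 4-cliques on every edge | the same |
| $r$-path, source-sink planar (in $m$) | $r-2$, under SETH, for $r\ge4$ | $r$ |
| $r$-disjoint-path, source-sink planar $k$-flow (in $m$) | $r-2$, under SETH, for $r\ge4$ | not treated here |

Two gaps remain. For $r\ge3$ we match particular clique algorithms, but we have not shown that every faster clique algorithm transfers to the $r$-path problem. For planar graphs, the upper and lower exponents differ by two.

### 7.2 Application to Performability Analysis

For source-sink planar project networks with margin $r$, the exponent of exact reliability analysis is $r+O(1)$ under SETH. For planar flow networks it is at least $r-2$ under the same hypothesis. The restriction to small margins in [2, 3] therefore cannot be removed by a better recursion unless SETH fails.

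Both of our reductions depend on cancellation among exact values. They give no lower bound for approximating these reliabilities, which is a natural next question.
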